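# Agnostic Learning with Rectangles at a Cost Governed by the Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass showed that an axis-parallel rectangle with the fewest errors on $m$ different labeled points can be found in $O(m^2\log m)$ steps. The bound was later lowered to $O(m^2)$. We show that the difficulty of the problem is governed by the number $\mathrm{opt}$ of errors of the best rectangle. For an absolute constant $\delta>0$, our deterministic algorithm finds an optimal rectangle in
$$O\big(m\log(\mathrm{opt}+2)+\mathrm{opt}^{\,2-\delta}\big)$$
steps on every input, without knowing $\mathrm{opt}$. Its basis is a compression theorem: all but $O(\mathrm{opt}\log^2\mathrm{opt})$ examples can be discarded quickly.

We also obtain a nearly linear algorithm that approximates the optimal error within a factor $1+\varepsilon$, and an exact algorithm for arbitrary weights whose cost is nearly quadratic only in the size of the smaller class.

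## 1 INTRODUCTION

A simple prediction rule is most useful when it explains nearly all of the data. It is therefore natural to ask for learning algorithms that always find the best rule, and that find it especially fast when it is good. We study this question for the class $\mathcal R_2$ of closed axis-parallel rectangles in the plane, together with the empty set.

In Haussler's model of agnostic PAC-learning [H], nothing is assumed about the origin of the labels. By uniform convergence, learning with $\mathcal R_2$ reduces to the *minimizing disagreement problem*: given a multi-set $S$ of labeled points, find a rectangle that misclassifies as few of them as possible. We write $m$ for the number of different elements of $S$, and $\mathrm{opt}$ for the least possible number of errors.

The main theorem of Maass [M] solves this problem in $O(m^2\log m)$ steps. Dobkin and Gunopulos found the same bound independently (see [DGM]). Barbay, Chan, Navarro and Pérez-Lantero [BCNP] improved it to $O(m^2)$, with a further saving of almost $\log^2m$ for bounded weights. They also gave adaptive bounds in terms of measures such as the number of sign changes along an axis. The faster algorithms in [M, Theorem 4] and [MP] allow an additive error proportional to the size of the sample. This error may be far larger than $\mathrm{opt}$.

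Backurs, Dikkala and Tzamos [BDT] derived a nearly quadratic lower bound from a hypothesis on weighted cliques. That hypothesis has since been refuted [AV], and so has its analogue for hypergraphs ([ALPPW], [CIMY], [F], [BG]). The new algebraic methods behind these results save only small amounts in the exponent.

For halfplanes, a different kind of improvement has long been known. Chan [C 05] minimizes disagreement in about $m+\mathrm{opt}^2$ expected steps, up to a logarithmic factor. We know of no such bound for rectangles. A standard observation on outliers (see e.g. [A+]) leaves only $\mathrm{opt}+1$ candidate positions for each edge. But the resulting grid may still carry about $\mathrm{opt}^2$ weighted negative examples, and the method of [M] then takes about $\min(m\cdot\mathrm{opt},\,m+\mathrm{opt}^3)$ steps.

Our main tool is that almost all negative examples can be discarded as well. Consequently, *every* polynomial time bound for the problem holds with $\mathrm{opt}$ in place of the sample size, up to logarithmic factors and nearly linear preprocessing. Combined with [BCNP], this gives an elementary algorithm that is nearly quadratic in $\mathrm{opt}$. Combined with the new clique algorithms, it gives the bound in the abstract. That bound is $O(m\log m)$ whenever $\mathrm{opt}\le\sqrt m$, and $O(m^{2-\delta})$ for every sample without repetitions.

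Section 2 contains the compression theorem and the exact algorithm. Section 3 treats relative approximation, large multiplicities, and unions of two rectangles.

## 2 ERROR-SENSITIVE AGNOSTIC LEARNING WITH RECTANGLES

Let $S\subseteq\mathbf R^2\times\{0,1\}$ be a finite multi-set with $m$ different elements. Copies of an element count as separate *examples*, and $|S|$ is the number of examples. Those with label 1 are *positive*, the others *negative*. We assume that there is a positive example, since otherwise $\emptyset$ is optimal. The coordinates of an example $z$ are $(z)_1$ and $(z)_2$.

Let $\mathrm{Error}_S(R)$ be the number of positive examples outside $R$ plus the number of negative examples inside $R$. Let $\mathrm{opt}(S)$ be its minimum over $\mathcal R_2$. The *weight* $w(M)$ of a region $M$ is the number of positive examples in $M$ minus the number of negative ones. Minimizing the error is the same as maximizing the weight.

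A rectangle is *tight* if it is empty or is the bounding box of the positive examples that it contains. Replacing a rectangle by this bounding box never increases its error.

All algorithms are deterministic. They run on a RAM that compares coordinates, and computes with integers of $O(\log|S|)$ bits, at unit cost. Logarithms have base 2.

**Theorem 1:** *There is a constant $\delta>0$ such that, for every multi-set $S$ with $m$ different elements, a rectangle of minimal error can be found in*
$$O\big(m\log(\mathrm{opt}(S)+2)+\mathrm{opt}(S)^{2-\delta}\big)$$
*steps.*

We derive this from the following compression theorem.

**Theorem 2:** *Let $K\ge2$. After $O(m\log K)$ steps of preprocessing, for any $k\in\{2,\dots,K\}$ another $O(k\log^4K)$ steps produce a multi-set $S_k\subseteq S$ with $|S_k|=O(k\log^2k)$ and the following properties.*

*(a) If $\mathrm{opt}(S_k)>k$, then $\mathrm{opt}(S)>k$.*

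*(b) If $\mathrm{opt}(S_k)\le k$, then $\mathrm{opt}(S)=\mathrm{opt}(S_k)$, and every rectangle that is tight and optimal for $S_k$ is optimal for $S$.*

The main step is the choice of the negative examples. An *end strip* of $[\ell,r]\times[s,t]$ is a set $I\times[s,t]$, where $I$ is a subinterval of $[\ell,r]$ that contains $\ell$ or $r$. If an end strip has negative weight, then cutting it off and tightening the remainder strictly lowers the error.

**Lemma 1:** *Let $P\ne\emptyset$ and $Q$ be multi-sets of positive and of negative examples. There is a $Q'\subseteq Q$ with*
$$|Q'|\le 8|P|(1+\log|P|)^2$$
*such that every tight rectangle containing an example of $Q-Q'$ has an end strip of negative weight with respect to $P\cup Q'$.*

**Proof:** Store the different first coordinates of $P$ in a binary search tree with one key per node and at most $1+\log|P|$ levels. For a node $u$, let $x_u$ be its key, and let $X_u$ be the smallest closed interval containing the keys of its subtree. Define $y_v$ and $Y_v$ in the same way from the second coordinates.

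We call $B=X_u\times Y_v$ a *box* with *center* $(x_u,y_v)$. Let $P_B$ consist of the examples of $P$ in $B$. The intervals on one level of a tree are disjoint. Hence every point of the plane lies in at most $(1+\log|P|)^2$ boxes.

For each box with $P_B\neq\emptyset$ we make four scans, one for each closed quadrant around its center. The scan for the upper right quadrant works as follows.

1. Every $z\in P_B$ with $(z)_1\ge x_u$ provides two *slots* at position $(z)_1$. Initially all slots are free.
2. The examples $z\in Q$ that lie in $B$ and satisfy $(z)_1\ge x_u$ and $(z)_2\ge y_v$ are visited in nondecreasing order of $(z)_2$.
3. If there is a free slot at a position $\ge(z)_1$, then $z$ occupies a leftmost such slot and is *kept*. Otherwise $z$ is passed over.

The other three scans are mirror images of this one, each with fresh slots. Let $Q'$ consist of the examples that are kept in at least one scan. A scan keeps at most $2|P_B|$ examples, which gives the bound on $|Q'|$.

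Now let $R=[\ell,r]\times[s,t]$ be tight, and let $z\in Q-Q'$ lie in $R$. Since $R$ is tight, $\ell,r,s,t$ are keys. Let $u$ be the lowest common ancestor of $\ell$ and $r$, and let $v$ be that of $s$ and $t$. Then
$$(x_u,y_v)\in R\subseteq B:=X_u\times Y_v .$$
By symmetry we may assume that $z$ lies in the upper right quadrant of $B$.

Consider the moment at which the scan of this quadrant passed over $z$. If some slot is free at this moment, let $a$ be the largest position of a free slot. Then $x_u\le a<(z)_1\le r$, and we put $I=(a,r]$. If no slot is free, we put $I=[x_u,r]$. In both cases $E=I\times[s,t]$ is an end strip of $R$, and all slots with positions in $I$ are occupied.

We claim that every example $z'$ that occupies one of these slots lies in $E$.

- It was visited before $z$, so $s\le y_v\le(z')_2\le(z)_2\le t$.
- Its slot is not to its left, so $x_u\le(z')_1\le r$.
- If $a$ is defined, then $(z')_1>a$. Indeed, a slot at $a$ has been free from the start. An example with $(z')_1\le a$ would therefore have taken a slot at a position $\le a$.

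Let $j$ be the number of positive examples in $E$. The right edge of $R$ carries one, so $j\ge1$. These examples provide $2j$ slots in $I$. By the claim, $E$ contains at least $2j$ examples of $Q'$. Its weight is thus at most $-j<0$. ∎

**Proof of Theorem 2:** Let $P$ and $Q$ be the positive and the negative examples of $S$. Break ties in a fixed way. Let $P_k$ consist of the $k+1$ leftmost, the $k+1$ rightmost, the $k+1$ lowest and the $k+1$ highest examples of $P$. If $|P|\le k$, put $P_k=P$. Then $|P_k|\le4k+4$, and:

$(*)$ *A rectangle that misses at most $k$ examples of $P_k$ contains all of $P-P_k$.*

Indeed, if $P\ne P_k$, such a rectangle contains a member of each of the four groups. It therefore reaches at least as far in each direction as any example of $P-P_k$.

Apply Lemma 1 to $P_k$ and $Q$, and put $S_k=P_k\cup Q'$. This multi-set has the stated size. Deleting examples cannot increase the error of any rectangle. Hence $\mathrm{opt}(S_k)\le\mathrm{opt}(S)$, which proves (a).

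For (b), let $R$ be tight and optimal for $S_k$, with error at most $k$. By $(*)$ it contains every deleted positive example. Being optimal, it has no end strip of negative weight. By Lemma 1 it therefore contains no deleted negative example. Thus
$$\mathrm{opt}(S)\le\mathrm{Error}_S(R)=\mathrm{Error}_{S_k}(R)=\mathrm{opt}(S_k)\le\mathrm{opt}(S).$$

**Preprocessing.** Find $P_K$ by linear-time selection among the different positive points, and sort its four groups. In each coordinate, replace the $i$-th smallest value occurring in $P_K$ by $2i$. Replace all values in a gap between these values, including the two unbounded gaps, by the corresponding odd number. This takes $O(m\log K)$ steps. Since $P_k\subseteq P_K$ for $k\le K$, it does not change which examples lie in a rectangle that is tight for $P_k$. So we may run the scans in the new coordinates.

By radix sort, group the negative examples that now coincide. Order the resulting $O(\min(m,K^2))$ points by second coordinate, and then by first. Build a balanced tree on the first coordinates, and store at each node the points below it in this order. This range tree costs $O(m\log K)$ steps. It finds in $O(\log^2K)$ steps the next, or the previous, point in the order whose first coordinate lies in a given interval.

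**Computation of $S_k$.** The boxes that meet $P_k$, with their positive examples, are listed in $O(k\log^3k)$ steps. During a scan we store the free slots in a search tree.

Consider an upper right scan, and let $f$ be the largest position of a free slot. A visited example is kept exactly if its first coordinate is at most $f$. Moreover, $f$ changes only when an example is kept. So the next kept example is either another example at the current point, or is found by one query with the interval $[x_u,f]$. The scan ends when no slot is free or the query finds no further point of the box.

Hence examples that are passed over cost nothing. There are $O(k\log^2k)$ scans and occupied slots altogether, and each costs $O(\log^2K)$ steps. ∎

**Remark:** Step 3 of a scan is the parking rule of Konheim and Weiss [KW], and $(*)$ is the standard observation on outliers mentioned in section 1. The new ingredient is the use of parking to discard negative examples.

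It remains to solve the compressed instance. We use the following published result on weighted cliques. The case $h=2$ is due to Alman and Vassilevska Williams [AV]. For $h=3$ see Bringmann and Gorbachev [BG, Theorem C.1].

**(W)** *Let $h\in\{2,3\}$, and let $c$ be a constant. There is a $\gamma\in(0,1]$ with the following property. Suppose that $h+1$ integer functions on $\{1,\dots,N\}^{h+1}$ are given as tables, where the $i$-th function does not depend on the $i$-th argument and all values have absolute value $O(N^c)$. Then the maximum of their sum can be computed in $O(N^{h+1-\gamma})$ steps.*

A maximizing tuple is found within the same bound by repeatedly halving the ranges. We apply (W) by way of a partition in the style of Overmars and Yap [OY].

**Lemma 2:** *There is a constant $\delta_0\in(0,1/2)$ such that an optimal rectangle for $n$ examples can be found in $O(n^{2-\delta_0})$ steps.*

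**Proof:** In each coordinate, give the examples distinct ranks $1,\dots,n$ consistent with their order. Call $x\in\{0,\dots,n\}$ *legal* for that coordinate unless the examples of ranks $x$ and $x+1$ have equal values in it. In rank coordinates, we must maximize $w((x,x']\times(y,y'])$ over legal $x\le x'$ and $y\le y'$.

Put $N=\lceil\sqrt{n+1}\,\rceil$. Divide $\{0,\dots,n\}$ into at most $N$ intervals of at most $N$ values each. We call them *columns* for the first coordinate and *rows* for the second.

If $x$ and $x'$ lie in one column, only the fewer than $N$ examples between its extreme legal values matter. We apply the $O(N^2\log N)$ algorithm of [M] to these examples. All columns and rows together cost $O(N^3\log N)$ steps. From now on, $x,x'$ lie in columns $I<I'$, and $y,y'$ lie in rows $J<J'$.

**Reduction to four tables.** Cut each *cell* $I\times J$ vertically just before every example in it. This gives *pieces* $A\times J$, where $A$ is a subinterval of $I$. Every row and every column has at most $2N$ pieces. Two pieces *overlap* if their intervals $A$ intersect. The pieces of a row partition $\{0,\dots,n\}$ into intervals. Hence two rows have at most $4N$ overlapping pairs, which can be listed by merging.

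Let $u_1,u_2,u_3,u_4$ be the pieces that contain $(x,y),(x',y),(x',y'),(x,y')$ respectively. Let $a_i$ be the smallest first coordinate in $u_i$, and put $b=\min J$ and $b'=\min J'$. By construction, $(a_1,x]\times(b,y]$ contains no example. The same holds at the other three corners. Therefore
$$
\begin{aligned}
w((x,x']\times(y,y'])={}&-w((a_1,a_2]\times(b,y])+w((0,x']\times(b,b'])\\
&+w((a_4,a_3]\times(b',y'])-w((0,x]\times(b,b']).
\end{aligned}
$$

For fixed pieces, the four terms depend only on $y$, $x'$, $y'$ and $x$ respectively. Maximize each term over the legal values that its two pieces allow. Call the results
$$e_{12}(u_1,u_2),\quad e_{23}(u_2,u_3),\quad e_{34}(u_3,u_4),\quad e_{41}(u_4,u_1).$$
An entry is $-\infty$ if there is no such value, or if the two pieces violate $I<I'$ or $J<J'$. In the computation, $-10n$ serves as $-\infty$. Our task is to maximize $e_{12}+e_{23}+e_{34}+e_{41}$.

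Only the $O(N^3)$ pairs of pieces in a common row or column need table entries. We compute them with a segment tree that supports addition on an interval and the maximum over an interval.

- For $e_{12}$ and $e_{34}$, fix the left piece and move the right piece along the row. Each example passed adds $\pm1$ to a suffix of the legal values of the row. This costs $O(N\log N)$ steps for each of the $O(N^2)$ left pieces.
- For $e_{23}$ and $e_{41}$, fix $J$ and move $J'$ upwards. Each example passed adds $\pm1$ to a suffix of the legal first coordinates, and each overlapping pair needs one query. This costs $O(N^2\log N)$ steps for each $J$.

The tables thus cost $O(N^3\log N)$ steps.

Let $\gamma$ be the constant of (W) for $h=3$ and $c=2$. Put $\lambda=\lceil N^{\gamma/5}\rceil$, and call a cell *heavy* if it has more than $\lambda$ pieces.

**Case 1: no $u_i$ lies in a heavy cell.** Try all $\lambda^4$ choices for the numbers of the four pieces within their cells. A piece that does not exist gives the entry $-\infty$. For each choice, the four tables become functions of
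$$(I,I',J),\quad(I',J,J'),\quad(I,I',J'),\quad(I,J,J').$$
So (W) applies with $h=3$. The total cost is $O(\lambda^4N^{4-\gamma})=O(N^{4-\gamma/5})$.

**Case 2: some $u_i$ lies in a heavy cell.** The four possibilities are symmetric, so let $i=1$. Fix a heavy cell, with $q>\lambda$ pieces. There are at most $2N$ choices for $u_2$ in its row, and at most $2N$ for $u_4$ in its column. Compute
$$d(u_2,u_4)=\max_{u_3}\big(e_{23}(u_2,u_3)+e_{34}(u_3,u_4)\big).$$
The piece $u_4$ fixes the row of $u_3$, which leaves at most $4N$ overlapping pairs $(u_2,u_3)$. So the whole table $d$ costs $O(N^2)$ steps.

It remains to maximize $e_{12}(u_1,u_2)+d(u_2,u_4)+e_{41}(u_4,u_1)$. Split the three ranges into groups of at most $\lambda$ pieces. This gives $O(qN^2/\lambda^3)$ instances of (W) of size $\lambda$, with $h=2$ and $c=10/\gamma$. If $\gamma'$ is the corresponding constant, they cost $O(qN^2\lambda^{-\gamma'})$ steps. Since $q>\lambda$, this also covers the computation of $d$.

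The numbers $q$ sum to at most $2N^2$. Hence Case 2 costs $O(N^4\lambda^{-\gamma'})$ steps in all. The lemma follows with $\delta_0=\gamma\gamma'/10$. ∎

**Proof of Theorem 1:** For $k=2,4,8,\dots$, compute $S_k$. Find an optimal rectangle for $S_k$ by Lemma 2, and tighten it. Stop as soon as its error for $S_k$ is at most $k$. By Theorem 2 this happens at the first $k\ge\mathrm{opt}(S)$, and the rectangle is then optimal for $S$.

For the preprocessing we use repeated squaring, as in [C 96]. In round $k$, let $K$ be the least member of the sequence $2,4,16,256,\dots$ with $K\ge k$. We preprocess only when $K$ changes. We have $K\le k^2$, and $\log K$ doubles at each change. So all preprocessing together costs $O(m\log(\mathrm{opt}(S)+2))$ steps.

The rest of round $k$ costs
$$O\big(k\log^4k+(k\log^2k)^{2-\delta_0}\big)=O(k^{2-\delta}),\qquad\text{where }\delta=\delta_0/2 .$$
These costs form a geometric series, and the last $k$ is at most $\max(2,2\,\mathrm{opt}(S))$. ∎

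**Remark:** Any algorithm can take the place of Lemma 2. Write $k=\mathrm{opt}(S)+2$. If $n$ examples can be handled in $O(n^c)$ steps, where $c>1$, the proof gives
$$O(m\log k+k^c\log^{2c}k)$$
steps. Conversely, $\mathrm{opt}(S)\le|S|$. So the best possible exponent of $\mathrm{opt}$ equals the best possible exponent of the sample size. With the algorithm of [BCNP] we get $O(m\log k+k^2\log^4k)$ steps, without any use of (W).

## 3 EXTENSIONS AND APPLICATIONS

If the multiplicities are large, $\mathrm{opt}(S)$ may greatly exceed $m$, and Theorem 1 then offers no gain. We give two results that remain useful in this situation.

The first replaces the additive error of [M, Theorem 4] by a relative one. Its rounding step is a standard dyadic construction; compare the slab approximations in [MP].

**Theorem 3:** *For $|S|\ge2$ and $0<\varepsilon\le1$, a rectangle with error at most $(1+\varepsilon)\,\mathrm{opt}(S)$ can be found in $\big(m+\varepsilon^{-(2-\delta)}\big)\log^{O(1)}|S|$ steps.*

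**Proof:** The first round of the exact algorithm settles the case $\mathrm{opt}(S)=0$. Otherwise we compute one candidate for each power of two $k$ with $2\le k\le4|S|$, and return the candidate that is best for $S$. It suffices to prove the error bound for the $k$ with
$$2\,\mathrm{opt}(S)\le k<4\,\mathrm{opt}(S).$$
Put $L=1+\lceil\log|S|\rceil$.

**Compression.** Construct $S_k=P_k\cup Q'$ by running the scans of Lemma 1 directly. Treat the copies of a point, and the slots at one position, in bulk. Each operation then finishes a point or fills a position. Every point lies in at most $L^2$ boxes, so this takes $mL^{O(1)}$ steps for any $k$. We have $|S_k|=O(kL^2)$.

**Rounding.** In each coordinate, number the different values in $S_k$ by $1,2,\dots$. The binary expansion of $x$ partitions $(0,x]$ into at most $L$ intervals $D=(a,a+2^h]$, where $2^{h+1}$ divides $a$. A given $D$ is used exactly when $a+2^h\le x<a+2^{h+1}$.

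Put $\Delta=\lceil\varepsilon k/(64L)\rceil$. For each $D$ and $y$, round the number of positive examples in $D\times(0,y]$ down to a multiple of $\Delta$. Do the same for the negative examples. Summing these counts with their signs approximates $w((0,x]\times(0,y])$ within $L(\Delta-1)\le\varepsilon k/64$.

The approximation is $\Delta$ times the weight of the same quadrant in a small sample $T$, defined as follows. Whenever the rounded positive count of $D$ rises by $\Delta$ at height $y$, place a positive example at $(a+2^h,y)$ and a negative one at $(a+2^{h+1},y)$. For the negative count, use the opposite labels. Omit examples beyond the largest first coordinate. Each example of $S_k$ lies above at most $L$ intervals $D$, so
$$|T|\le2L|S_k|/\Delta=O(L^4/\varepsilon).$$

Apply Lemma 2 to $T$, tighten the result, and translate it to a rectangle $R$ in the original coordinates. The weight of a rectangle is a signed sum of four quadrant weights, so it is approximated within $\varepsilon k/16$. Hence
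$$\mathrm{Error}_{S_k}(R)\le\mathrm{opt}(S_k)+\varepsilon k/8\le(1+\varepsilon)\,\mathrm{opt}(S)\le k.$$

**Trimming.** Tighten $R$ for $S_k$. As long as it has an end strip of negative weight, cut the strip off and tighten again. The error for $S_k$ does not increase.

To implement this, keep the points of $R$ sorted in both coordinates. Also keep a balanced tree over the different first coordinates that stores least prefix and suffix sums of their weights. Each point is deleted at most once, so $O(m\log m)$ steps suffice.

By Lemma 1, the final rectangle contains no negative example of $S-S_k$. By $(*)$, it contains all positive examples of $S-S_k$. Its errors for $S$ and for $S_k$ therefore agree. ∎

The second result is exact and does not depend on the multiplicities. It uses a tree like the MIN-tree of [M], but the lengths of its lists depend only on the smaller class. The monotonicity in the proof is the Monge property familiar from matrix searching [AKMSW], and the lists resemble the history of a kinetic tournament [BGH].

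**Theorem 4:** *Suppose that one of the two labels occurs at no more than $\mu$ different points, where $\mu\ge2$. Then an optimal rectangle can be found in $O(m\log\mu+\mu^2\log^2\mu)$ steps. If this label is the positive one, the same bound holds for unions of two disjoint rectangles.*

**Proof:** Call the examples with this label *rare*. Draw a horizontal and a vertical line through each of them. Regard the lines and the open gaps as separate rows and columns. After padding with empty rows or columns, this gives an $N\times N$ grid with $N=2\mu+1$.

Some optimal rectangle contains the same examples as a rectangular block of cells. If the rare label is positive, this follows by tightening. If it is negative, enlarge the rectangle to all cells that it meets, which adds only positive examples. Conversely, every block is realized by the bounding box of its examples. We compute the cell weights and their two-dimensional prefix sums in $O(m\log\mu+N^2)$ steps.

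Fix the bottom row $y$. For $t\ge y$ and $0\le j\le N$, let $G(t,j)$ be the weight of the block with rows $y,\dots,t$ and columns $1,\dots,j$. Each such value is available in constant time. We must maximize $G(t,j')-G(t,j)$ over $t$ and $j<j'$.

Build a balanced binary tree with leaves $0,\dots,N$. For a node $\nu$ with leaves $\alpha,\dots,\beta$, put
$$F_\nu(t)=\max_{\alpha\le j\le\beta}G(t,j),\qquad f_\nu(t)=\min_{\alpha\le j\le\beta}G(t,j).$$
Let $\mu_\nu$ be the number of different rare points in columns $\alpha+1,\dots,\beta$. On each level of the tree these numbers sum to at most $\mu$. Divide the rows $y,\dots,N$ into at most $\mu_\nu+1$ *bands*, starting a new band at each row that contains one of these points.

Let $\alpha\le j<j'\le\beta$. As $t$ increases within a band, the block with columns $j+1,\dots,j'$ gains no rare example. So $G(t,j')-G(t,j)$ is monotone in the band, in a direction that does not depend on $j$ and $j'$. Maxima and minima preserve this monotonicity. If $\nu_1,\nu_2$ are the left and right children of $\nu$, then
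$$F_{\nu_2}(t)-F_{\nu_1}(t)=\max_{j'\text{ below }\nu_2}\ \min_{j\text{ below }\nu_1}\big(G(t,j')-G(t,j)\big)$$
is therefore monotone in every band. The same holds for $f_{\nu_2}-f_{\nu_1}$ and $F_{\nu_2}-f_{\nu_1}$.

Represent $F_\nu$ by a list of row intervals, each with an index $j$ that attains the maximum throughout the interval. To compute this list, overlay the lists of the two children with the bands of $\nu$. At both ends of each resulting interval, test whether $F_{\nu_2}>F_{\nu_1}$. The two answers differ in at most one interval per band. There we locate the change by binary search.

The list of $\nu$ has at most $2\mu_\nu$ more entries than the lists of its children together. So the lists on one level have total length $O(N\log N)$. There are $O(N\log N)$ bands in the whole tree. All lists are thus computed in $O(N\log^2N)$ steps, and we treat $f_\nu$ in the same way.

The best weight for the bottom row $y$ is the maximum of $F_{\nu_2}(t)-f_{\nu_1}(t)$ over all inner nodes $\nu$ and rows $t$. By monotonicity, only the ends of the bands need to be tried. This takes another $O(N\log^2N)$ steps. Trying every $y$, and comparing with the empty rectangle, proves the first claim.

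For the second claim we use a separating line, as in [M, Theorem 2]. Two disjoint tight rectangles occupy disjoint sets of rows or disjoint sets of columns. Running the procedure in all four directions gives the best rectangle for every prescribed bottom row, top row, left column and right column. Prefix and suffix maxima then give the best rectangle, possibly empty, on each side of every grid boundary. We return the best such pair. ∎

## 4 CONCLUSION

Up to logarithmic factors and nearly linear preprocessing, minimizing disagreement for rectangles is no harder on a sample with optimal error $k$ than on a sample of size $k$. Exact optimization therefore takes nearly linear time as long as the best rectangle makes at most about $\sqrt m$ errors, wherever these errors lie. Exchanging the labels gives the same results for complements of rectangles.

The constant $\delta$ is very small, and the algorithms behind (W) are not practical. The compression and the algorithm of Theorem 4 need only selection, sorting and balanced trees. We leave open whether the compressed sample can always have size $O(\mathrm{opt}+1)$, and whether Theorem 1 extends to unions of two rectangles.
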